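# An Exact Convergence Criterion for Average Competitive Learning Vector Quantization with Regular Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the gains and batch sizes for which *Average Competitive Learning Vector Quantization* (ACLVQ) converges. The target distribution has a density with convex support and regular tails, and its distortion has a Sard property. Gaussian mixtures, exponential laws, uniform laws on polytopes and Student laws with finite variance all qualify. Either the support or the batch sizes are bounded. For every deterministic schedule with non-summable gains, the algorithm converges almost surely to a connected set of stationary quantizers if and only if the running mean computed with the same schedule converges almost surely to the expectation. Otherwise it fails almost surely. The iterates are not assumed to stay bounded or separated. For a fixed batch size and gains of order $k^{-c}$, $0<c\le1$, the criterion is a finite moment of order $1/c$.

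*Keywords:* Optimal quantization, Stochastic algorithms, Strong law of large numbers, Randomized Lloyd method.
*MSC:* 94A29, 62L20, 60F15.

## 1. Introduction

Vector quantization replaces a probability distribution on $\mathbb R^d$ by $n$ points, chosen so that the mean squared distance to the nearest of them is small. Good quantizers are seldom known explicitly. They are computed by Lloyd's fixed point method or by the stochastic gradient method called *Competitive Learning Vector Quantization* (CLVQ).

The ACLVQ of Salomón, Fort and Lozada Chang [1] lies between the two. It draws a batch of samples and moves each point toward the average of the samples in its cell. Theorem 2.3 of [1] asserts convergence to a stationary quantizer, provided that the iterates remain in a compact set of configurations with distinct points. That proviso is left unverified. The Kushner–Clark argument used there also needs the noise series to converge, which is normally obtained from square-summable gains. Yet the ACLVQ experiments in [1] use gains of order $k^{-c}$ with $0.09\le c\le0.45$.

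For compactly supported distributions and square-summable gains, the CLVQ was analysed by Pagès [2]. Dasgupta, Mahajan and So [3] allow batches and random gains that depend on the point. They assume bounded support, square summability and compactness of the stationary set. For Lloyd's deterministic method, see Pagès and Yu [4] and Portales, Cazelles and Pauwels [5].

The general theory of stochastic algorithms admits slower gains once the iterates are known to be stable. For the gains $k^{-c}$ with $c<1/2$, its usual condition is a noise moment of order greater than $2/c-2$. For sub-Gaussian noise, $\gamma_k\log k\to0$ suffices (Benaïm [6, Section 4]). Wang, Chong and Kulkarni [7] give necessary and sufficient conditions for convergence to a single stable root, in terms of the noise realized along the trajectory.

We prove a criterion that involves only the distribution and the schedule: **the ACLVQ with $n$ points converges exactly when the ACLVQ with one point does**. With one point the algorithm is a weighted running mean. The compactness proviso of [1] becomes a conclusion, and the gains need not be monotone or square summable. For bounded support the batch sizes are arbitrary and the gains need not vanish.

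Our assumptions (A1)–(A3) on the distribution are stronger than the standing assumption of [1], but they hold for every distribution tested there. We also need the support or the batch sizes to be bounded, and the limit is in general a connected set rather than a point. Examples show that neither of these last two restrictions can be removed.

Two geometric facts drive the proof: remote points are pulled inward as a group, and two distinct stationary quantizers never differ in just one point. The use of critical values is classical [6, Section 6]. The idea that truncated exponential bounds characterize strong laws goes back to Nagaev [8].

Section 2 describes the algorithm and states the criterion, which is proved in Section 3. Section 4 derives its explicit forms and gives the two examples. Section 5 concludes, and Appendix A establishes the Sard property.

## 2. The Average Competitive Learning Vector Quantization

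### 2.1. Quadratic vector quantization

Let $\xi$ have distribution $P$ on $\mathbb R^d$. We assume the following.

**(A1)** $P$ has a density $\rho$, and its support $K$ is convex.

**(A2)** Either $K$ is bounded, or it contains a non-empty open cone with vertex $0$ and there are $\delta>0$, $\Lambda\ge1$, $R_0>0$ such that, for $|\xi|\ge R_0$,

$$\rho(s\xi)\le s^{-d-2-\delta}\rho(\xi)\qquad\text{for } s\ge1,\tag{1}$$

$$\rho(\xi')\le\Lambda\rho(\xi)\qquad\text{if }\xi\in K\text{ and }|\xi'|\ge\Lambda|\xi|.\tag{2}$$

Condition (1) is a pointwise counterpart of the moment assumption in [1]. It implies $\mathbb E|\xi|^2<\infty$.

Let $\mathcal O$ be the set of $x=(x^1,\dots,x^n)\in(\mathbb R^d)^n$ with distinct points, and let $\mathcal O_K=\mathcal O\cap K^n$. For $x\in\mathcal O_K$, the open Voronoï cell $C_i(x)$ has mass $p_i(x)>0$ and centroid $m_i(x)$. Both are continuous in $x$. The distortion

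$$D(x)=\tfrac12\,\mathbb E\min_i|\xi-x^i|^2$$

is $C^1$ on $\mathcal O$, with $\nabla_iD=p_i\,(x^i-m_i)$ on $\mathcal O_K$ (see [2, 3]).

**Definition 2.1. *Stationary quantizers.*** The stationary quantizers are the elements of $\mathcal S=\{x\in\mathcal O_K:\nabla D(x)=0\}$.

Our last assumption is the Sard property.

**(A3)** $D(\mathcal S)$ has empty interior.

**Proposition 2.1. *Critical values.*** *Under (A1) and (A2), assumption (A3) holds in each of the following cases.*

1. *$K$ is a polyhedron, possibly $\mathbb R^d$, and in its interior $\rho$ is $C^{nd}$, with $|\partial^\alpha\rho(\xi)|\le C(1+|\xi|)^{-d-2-\delta-|\alpha|}$ for $|\alpha|\le nd$ and some $\delta>0$.*
2. *$K$ is bounded and $\rho$ is globally subanalytic, for instance semialgebraic.*

The proof is in Appendix A. Thus (A1)–(A3) hold, for every $n$ and $d$, for finite mixtures of non-degenerate Gaussian laws, products of exponential laws, uniform laws on convex polytopes or balls, and Student laws with more than two degrees of freedom.

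### 2.2. The algorithm with varying batch size

A *schedule* is a deterministic sequence of gains $\gamma_k\in(0,1]$ and batch sizes $N_k\ge1$ such that $t_k=\gamma_1+\dots+\gamma_k\to\infty$.

**ACLVQ scheme.**

1. Fix $X_0\in\mathcal O_K$.
2. At step $k$, draw new independent samples $\xi_k^1,\dots,\xi_k^{N_k}$ from $P$.
3. Count the number $N_k^i$ of samples in $C_i(X_{k-1})$. If it is positive, compute their average $\bar\xi_k^i$ (*competitive phase*).
4. With $\chi_k^i=\mathbf 1_{\{N_k^i>0\}}$, set (*learning phase*)
$$X_k^i=X_{k-1}^i+\gamma_k\chi_k^i\,(\bar\xi_k^i-X_{k-1}^i).$$

Each point moves inside the convex set $C_i(X_{k-1})\cap K$, so $X_k\in\mathcal O_K$ a.s. Constant $N_k$ gives the algorithm of [1], $N_k=1$ gives the CLVQ, and $\gamma_k=1$ gives Lloyd's method with fresh samples. For $n=1$ the scheme is the running mean

$$\mu_k=(1-\gamma_k)\mu_{k-1}+\tau_k\sum_{a=1}^{N_k}\xi_k^a,\qquad\tau_k=\frac{\gamma_k}{N_k}.$$

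We call $\tau_k$ the *weight* of each sample drawn at step $k$.

### 2.3. The convergence criterion

Group the steps into the non-empty blocks $B_m=\{k:m-1<t_k\le m\}$. The *duration* of a set of steps is the sum of its gains, so each block has duration at most $2$. Let $r_k^a$ be independent symmetric signs, independent of the samples, and put

$$R_m=\sum_{k\in B_m}\tau_k\sum_{a=1}^{N_k}r_k^a\,(1+|\xi_k^a|).$$

We consider the condition

$$(\mathbf C)\qquad\sum_m\mathbb P(|R_m|>\varepsilon)<\infty\quad\text{for every }\varepsilon>0.$$

By independence, it says that $R_m\to0$ a.s.

**Theorem 2.2. *ACLVQ convergence criterion.*** *Assume (A1)–(A3), and assume that $K$ or $(N_k)$ is bounded. For every $n\ge1$ and $X_0\in\mathcal O_K$, the following are equivalent.*

- *(i) $\operatorname{dist}(X_k,\mathcal S)\to0$ with positive probability.*
- *(ii) Almost surely, $(X_k)$ stays in a compact subset of $\mathcal O$, $D(X_k)$ converges, and the limit points of $(X_k)$ form a connected subset of $\mathcal S$.*
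- *(iii) $\mu_k\to\mathbb E\xi$ almost surely.*
- *(iv) Condition $(\mathbf C)$ holds.*

If $\mathcal S$ is finite, or merely totally disconnected, (ii) means convergence to one stationary quantizer.

To make the criterion explicit, let $\nu_m(\varepsilon)$ be the least number of samples of block $m$ whose weights add up to at least $\varepsilon$. Set $\nu_m(\varepsilon)=\infty$ if no such samples exist.

**Corollary 2.3. *Explicit criteria.*** *Under the assumptions of Theorem 2.2, statement (ii) is characterized as follows.*

1. *If $K$ is bounded, it holds if and only if $\sum_m2^{-\nu_m(\varepsilon)}<\infty$ for every $\varepsilon>0$.*
2. *If $\mathbb Ee^{s|\xi|}<\infty$ for some $s>0$ and $\gamma_k/N_k$ is non-increasing, it holds if and only if*
$$\frac{\gamma_k}{N_k}\,\log(\gamma_1+\dots+\gamma_k)\to0.$$
3. *If $N_k$ is constant and $\gamma_k\asymp k^{-c}$ with $0<c\le1$, it holds if and only if $\mathbb E|\xi|^{1/c}<\infty$.*

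Part 3 covers all the experiments in [1]. By part 2, Lloyd's method with fresh samples, bounded support and non-decreasing batch sizes converges exactly when $N_k/\log k\to\infty$.

## 3. ACLVQ convergence

The assumptions of Theorem 2.2 are in force in this section. Positive constants $c,C$ may change from line to line. We write $\mathbb E_{k-1}$ for the expectation given the first $k-1$ batches, and $\Delta_k^i=X_k^i-X_{k-1}^i$.

### 3.1. Preliminaries

We use three classical facts about a finite sum $\sum Y_l$ of independent symmetric real variables (see [9]).

**(P1)** The largest absolute term and the largest absolute partial sum each exceed $t$ with probability at most $2\mathbb P(|\sum Y_l|>t)$. These are Lévy's inequalities.

**(P2)** Suppose that $|Y_l|\le\varepsilon$ and that the largest absolute partial sum exceeds $\varepsilon$ with probability at most $\pi$. Then it exceeds $2j\varepsilon$ with probability at most $\pi^j$. To see this, restart the sum after each passage.

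**(P3)** Suppose that $(Y_l')$ is another such family, and that $\mathbb P(|Y_l'|>t)\le L\,\mathbb P(L|Y_l|>t)$ for an integer $L$ and all $l$ and $t>0$. Then
$$\mathbb P\big(|\textstyle\sum Y_l'|>t\big)\le2L\,\mathbb P\big(L^2|\sum Y_l|>t\big).$$
For $L=1$ this is Kahane's contraction principle. The general case follows by assigning the indices at random to $L$ classes.

Given $X_{k-1}=x$, the count $N_k^i$ is binomial. Given the counts as well, the samples in $C_i(x)$ are independent with law $P(\cdot\mid C_i(x))$. Let $\sigma_i^2$ be the total variance of this law, and let $q_i=1-(1-p_i)^{N_k}\ge p_i$. Then

$$\mathbb E_{k-1}\Delta_k^i=\gamma_kq_i(m_i-x^i),\qquad
\mathbb E_{k-1}|\Delta_k^i|^2=\gamma_k^2\Big(q_i|m_i-x^i|^2+\sigma_i^2\,\mathbb E_{k-1}\frac{\chi_k^i}{N_k^i}\Big),\tag{3}$$

with $0/0=0$. The first identity is Lemma 3.1 of [1]. We also have

$$\mathbb E_{k-1}\frac{\chi_k^i}{N_k^i}\le\min\Big(1,\frac2{N_kp_i}\Big),\qquad 1-q_i\le\frac1{N_kp_i}.\tag{4}$$

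Hence, on compact subsets of $\mathcal O_K$, the conditional variance of $\Delta_k^i$ is at most $C\gamma_k\tau_k$.

**Lemma 3.1.** *If $x_l\in\mathcal O_K$, $x_l\to x$ and $\nabla D(x_l)\to0$, then $x\in\mathcal S$.*

*Proof.* By continuity it suffices to show that $x\in\mathcal O$. Suppose that several points of $x$ equal $z\in K$. For large $l$ their cells cover a fixed ball around $z$, up to a null set. Along a subsequence, one of them therefore satisfies $p_i(x_l)\ge c$. Take $j\ne i$ with $x^j=z$. We may assume that $v_l=(x_l^i-x_l^j)/|x_l^i-x_l^j|$ converges to some $v$.

On $C_i(x_l)$ we have $\langle\xi-x_l^i,v_l\rangle\ge-|x_l^i-x_l^j|/2$, and this bound tends to $0$. The integral of this function over the cell is $-\langle\nabla_iD(x_l),v_l\rangle$, which also tends to $0$. Hence
$$\int_{C_i(x_l)}|\langle\xi-z,v\rangle|\,dP\to0.$$
This contradicts $p_i(x_l)\ge c$, because hyperplanes are $P$-null. □

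**Lemma 3.2.** *Let $K$ be unbounded and put $\kappa=\delta/(4+4\delta)$. For every $R\ge1$ there is $R'>3R$ with the following property. Suppose that $x\in\mathcal O_K$, that $I\neq\emptyset$, that $|x^i|\ge R'$ for $i\in I$, and that $|x^j|\le R$ for $j\notin I$. Put $H=\sum_{i\in I}p_i|x^i|^2$. Then $H\ge P(B(x^i,1))$ for each $i\in I$, and*

$$\sum_{i\in I}p_i\langle x^i,m_i-x^i\rangle\le-\kappa H.\tag{5}$$

*If moreover $X_{k-1}=x$ and $\gamma_k$ is below a fixed positive constant, then*

$$\mathbb E_{k-1}\sum_{i\in I}\big(|X_k^i|^2-|x^i|^2\big)\le-\kappa\gamma_kH.\tag{6}$$

*Proof.* Let $C_I=\bigcup_{i\in I}C_i(x)$. Up to a null set, it contains $B(x^i,|x^i|/3)$ for every $i\in I$. This gives the lower bound on $H$.

Choose $i\in I$ with the smallest norm $L=|x^i|$, and write $B=B(x^i,L/3)$. For large $R'$, (2) shows that $\rho\le\Lambda\inf_{B\cap K}\rho$ on the shell $\{2\Lambda L\le|\xi|<4\Lambda L\}$. The homothety with centre $x^i$ and ratio $1/(15\Lambda)$ maps $K\cap B(0,4\Lambda L)$ into $K\cap B$. So the shell has mass at most $CP(B)$. Summing (1) over dyadic shells gives $\int_{|\xi|\ge2\Lambda L}|\xi|^2dP\le CL^2P(B)$. Therefore

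$$\int_{C_I}|\xi|^2dP\le CL^2P(C_I)\le CH.\tag{7}$$

If $I$ contains every index, then $H\ge R'^2$ and $\sum p_i\langle x^i,m_i\rangle\le(H\,\mathbb E|\xi|^2)^{1/2}$. This gives (5) for large $R'$.

Otherwise, put
$$u(\xi)=\min_{j\notin I}|\xi-x^j|^2-\min_{1\le l\le n}|\xi-x^l|^2.$$
This function is Lipschitz and non-negative, and it vanishes on $B(0,R_0)$ if $R'$ is large. By (1), $\int u(\xi/s)\,dP\le s^{-2-\delta}\int u\,dP$ for $s\ge1$. Differentiating at $s=1$ gives
$$T:=\int\langle\xi,\nabla u\rangle\,dP\ge(2+\delta)\int u\,dP.$$

Let $y(\xi)$ be the point nearest to $\xi$ among the $x^j$, $j\notin I$. The function $u$ vanishes on the cells of these points. Almost everywhere on $C_i(x)$, $i\in I$,
$$\langle\xi,\nabla u\rangle=2\langle\xi,x^i-y\rangle=u+|x^i|^2-|y|^2.$$
Thus $T\le\int u\,dP+H$, and so $T\le\frac{2+\delta}{1+\delta}H$. Using (7) and the Cauchy–Schwarz inequality,
$$\sum_{i\in I}p_i\langle x^i,m_i\rangle\le\frac T2+R\int_{C_I}|\xi|\,dP\le\Big(1-2\kappa+\frac{CR}{R'}\Big)H.$$
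This proves (5) for large $R'$.

Finally, $(N_k)$ is bounded and $|q_i-N_kp_i|\le N_k^2p_i^2$. By (3), (5) and (7), the left side of (6) is at most
$$\gamma_kH\big(-2\kappa+CP(C_I)+C\gamma_k\big)$$
when $I$ is a proper subset. In that case $P(C_I)\le P(|\xi|\ge(R'-R)/2)$ is small for large $R'$, and (6) follows. When $I$ contains every index, the convexity of $|\cdot|^2$ bounds the left side of (6) by $\gamma_k(N_k\mathbb E|\xi|^2-H)$, and $H\ge R'^2$ again gives (6). □

For unbounded $K$ we combine these estimates into one function. Set $a_{n+1}=0$. Choose successively $a_n<\dots<a_1$ so that $\sqrt{a_l-1}$ is at least the radius $R'$ associated with $R=\sqrt{a_{l+1}+1}$. Define

$$U_I(x)=\sum_{i\in I}|x^i|^2-\sum_{l=1}^{|I|}a_l,\qquad U(x)=\max_IU_I(x)\ge U_\emptyset=0.$$

Call $I$ *active* at $x$ if $U_I(x)\ge U(x)-1$. Removing or adding one index shows that an active set satisfies

$$|x^i|^2\ge a_{|I|}-1\quad(i\in I),\qquad|x^j|^2\le a_{|I|+1}+1\quad(j\notin I).\tag{8}$$

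So Lemma 3.2 applies to every non-empty active set. By (5), $U=0$ on $\mathcal S$, and hence $\mathcal S$ is bounded. With Lemma 3.1 we conclude that **$\mathcal S$ is a compact subset of $\mathcal O_K$**, whether or not $K$ is bounded.

**Lemma 3.3.** *Two stationary quantizers that agree in all their points except possibly one are equal. Consequently, for every $\eta>0$ there is $\eta'>0$ such that $|x-y|\le\eta$ whenever $x$ and $y$ are within $\eta'$ of $\mathcal S$ and $|x^i-y^i|\le\eta'$ for all but at most one index $i$.*

*Proof.* Let $x,y\in\mathcal S$ agree except possibly at index $j$, and fix $i\ne j$. Put
$$a=\frac{2(x^j-x^i)}{|x^j-x^i|^2},\qquad a'=\frac{2(y^j-x^i)}{|y^j-x^i|^2}.$$
The cells $C_i(x)$ and $C_i(y)$ are cut from the same set by the conditions $\langle\xi-x^i,a\rangle<1$ and $\langle\xi-x^i,a'\rangle<1$ respectively. Hence $\ell(\xi)=\langle\xi-x^i,a'-a\rangle$ is positive on $C_i(x)\setminus C_i(y)$ and negative on $C_i(y)\setminus C_i(x)$.

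Both cells have centroid $x^i$, so $\ell$ has integral zero over each. The two differences are therefore $P$-null. As this holds for every $i\ne j$, the cells of index $j$ also agree up to a null set. Their centroids $x^j$ and $y^j$ are then equal.

The second assertion follows from the compactness of $\mathcal S$. □

### 3.2. Noise and boundedness under (C)

Call a sequence $(\epsilon_k)$ *negligible* if
$$\sup\Big\{\Big|\sum_{j=k+1}^l\epsilon_j\Big|:\ l>k,\ t_l-t_k\le2\Big\}\to0\qquad(k\to\infty).$$
By (P1), condition $(\mathbf C)$ implies

$$\tau_k\max_a(1+|\xi_k^a|)\to0\quad\text{a.s.}\tag{9}$$

In particular $\tau_k\to0$.

**Lemma 3.4.** *Assume $(\mathbf C)$. Let $(Y_k)$ be an adapted real sequence of one of the following kinds.*

- *(a) $(N_k)$ is bounded and $|Y_k|\le C\sum_a(1+|\xi_k^a|)$.*
- *(b) $K$ is bounded and $Y_k=p_i(X_{k-1})\chi_k^iF_k(\bar\xi_k^i)$. Here the functions $F_k$ are determined by the past, and are uniformly bounded and uniformly Lipschitz on $K$.*

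*Then $\gamma_k(Y_k-\mathbb E_{k-1}Y_k)$ is a.s. negligible.*

*Proof.* Fix $\varepsilon>0$. Put $A_k^a=\min(\tau_k(1+|\xi_k^a|),\varepsilon)$ and $\widetilde R_m=\sum_{k\in B_m}\sum_ar_k^aA_k^a$. The numbers $\pi_m=4\mathbb P(|R_m|>\varepsilon)+m^{-2}$ are summable. By (P1)–(P3), $\mathbb P(|\widetilde R_m|>2j\varepsilon)\le\pi_m^j$. With $\lambda_m=\log(1/\pi_m)/(4\varepsilon)$ we obtain, for large $m$,

$$\mathbb Ee^{\lambda_m\widetilde R_m}\le\sum_{j\ge0}\pi_m^{-(j+1)/2}\pi_m^j\le2\pi_m^{-1/2}.\tag{10}$$

In case (a), let $\widetilde Y_k$ equal $Y_k$ if the quantity in (9) is at most $\varepsilon$, and $0$ otherwise. In case (b), let $\widetilde Y_k=Y_k$. We claim that for large $k$ and all real $s$,

$$\mathbb E_{k-1}e^{s\gamma_k(\widetilde Y_k-\mathbb E_{k-1}\widetilde Y_k)}\le\prod_a\mathbb E\cosh(C_0sA_k^a),\tag{11}$$

where $C_0$ does not depend on $\varepsilon$.

In case (a), symmetrization bounds the left side by $\mathbb E_{k-1}\cosh(2s\gamma_k\widetilde Y_k)\le\mathbb E\cosh(Cs\sum_aA_k^a)$. The inequality $\cosh(\sum_{a\le N}u_a)\le\prod_a\cosh(Nu_a)$ then gives (11).

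In case (b), $|Y_k-p_iF_k(m_i)|\le Cp_i$, so only deviations $y\le Cp_i$ can occur. The event $N_k^i<N_kp_i/2$ has probability at most $e^{-N_kp_i/8}\le e^{-cN_ky^2}$. Given any larger count, Hoeffding's inequality bounds the probability of a deviation $y$ by $2d\,e^{-cN_ky^2/p_i}$. Thus $Y_k$ is bounded and conditionally sub-Gaussian with variance factor $C/N_k$. The left side of (11) is therefore at most
$$\exp\big(CN_k\min(s^2\tau_k^2,|s|\tau_k)\big).$$
Since $A_k^a\ge\tau_k$ for large $k$ and $\log\cosh u\ge c\min(u^2,|u|)$, (11) follows.

The right side of (11) is deterministic and at least $1$, and its product over $k\in B_m$ is $\mathbb Ee^{C_0s\widetilde R_m}$. Apply the maximal inequality to the exponential supermartingales with $s=\pm\lambda_m/C_0$. By (10), some partial sum of $\gamma_k(\widetilde Y_k-\mathbb E_{k-1}\widetilde Y_k)$ in $B_m$ exceeds $6C_0\varepsilon$ in absolute value with probability at most
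$$4\pi_m^{-1/2}e^{-6\varepsilon\lambda_m}=4\pi_m.$$
Almost surely this happens only finitely often.

By (9), $Y_k=\widetilde Y_k$ eventually. Also $\mathbb E_{k-1}|Y_k-\widetilde Y_k|\to0$ uniformly, by dominated convergence. Since $\varepsilon$ is arbitrary and a window of duration at most $2$ meets at most three blocks, the lemma follows. □

**Lemma 3.5.** *Under $(\mathbf C)$, the sequence $(X_k)$ is a.s. bounded.*

*Proof.* We may assume that $K$ is unbounded. Then $(N_k)$ is bounded and $\gamma_k\to0$. By Lemma 3.4 there is a deterministic $C_1$ such that, a.s., $\sum_{k\in B_m}\gamma_k\sum_a|\xi_k^a|\le C_1$ for large $m$. If $x$ is the state at the start of such a block, then throughout the block
$$|x^i|/16-C_1\le|X_k^i|\le|x^i|+C_1.$$
Put $b=16(\sqrt{a_1+1}+C_1)$, and let $J_m=\{i:|x^i|>b\}$, where $x$ is the state at the start of block $m$. By (8), throughout a late block every active set contains $J_m$. The points outside $J_m$ have norm at most $b+C_1$.

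Define a martingale by $M_0=0$ and
$$M_k-M_{k-1}=\sum_{i\in J_m}\big(|X_k^i|^2-\mathbb E_{k-1}|X_k^i|^2\big),\qquad k\in B_m.$$
For each $i$, the sequence $\mathbf 1_{\{|X_{k-1}^i|\le b+C_1\}}(|X_k^i|^2-\mathbb E_{k-1}|X_k^i|^2)$ is negligible. Indeed, Lemma 3.4 handles the term $2\langle X_{k-1}^i,\Delta_k^i\rangle$. The block sums of $|\Delta_k^i|^2$ tend to $0$ by (9), and those of its conditional mean tend to $0$ by (3).

Suppose that $I$ is active at $X_k,\dots,X_{l-1}$. We claim that

$$U_I(X_l)-M_l\le U_I(X_k)-M_k+o(1)\tag{12}$$

as $k\to\infty$, uniformly in $l$. Consider the steps between $k$ and $l$ that belong to one block $B_m$. If $I=J_m$, the increments of $U_I-M$ are the conditional mean increments of $U_I$, and these are non-positive by (6).

Otherwise $I$ contains a point of norm at most $b+C_1$, so $H\ge c$ in Lemma 3.2. The contribution of these steps is then at most $-c$ times their duration, plus $o(1)$. Late complete blocks have duration at least $1/2$, so they contribute at most $0$. The two incomplete blocks contribute at most $o(1)$. This proves (12).

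Now put $u_k=U(X_k)-M_k$ and fix a large time $k_*$. Let $l>k_*$, and let $I$ realize the maximum $U(X_l)$. If $I$ is active from $k_*$ to $l$, then (12) gives $u_l\le u_{k_*}+1/4$.

If not, let $k-1$ be the last time in this range at which $I$ is inactive, and let $I'$ realize $U(X_{k-1})$. Both $I$ and $I'$ contain $J_m$, where $k\in B_m$. So $U_I-U_{I'}$ involves only points of norm at most $b+C_1$, and by (9) it changes by at most $1/4$ at step $k$. Applying (12) to $I$ and then to $I'$,
$$u_l\le U_I(X_k)-M_k+\tfrac14\le U_{I'}(X_k)-M_k-\tfrac12\le u_{k-1}-\tfrac14.$$
By induction on $l$, we get $u_l\le u_{k_*}+1/4$ for all $l\ge k_*$. Hence, a.s., there is an integer $L$ such that

$$|X_k|^2\le M_k+L\qquad\text{for all }k.\tag{13}$$

Fix $L$, and stop $M$ at the first failure of (13). We have
$$M_k-M_{k-1}\ge-\mathbb E_{k-1}|X_k|^2\ge-|X_{k-1}|^2-C,$$
so the stopped martingale is bounded below by $-L-C$ and converges a.s. Taking the union over $L$, we find that $M$ is a.s. bounded. By (13), so is $(X_k)$. □

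### 3.3. Proof of Theorem 2.2

Clearly (ii) implies (i). We prove that (iv) implies (ii) and that (i) implies (iv). This suffices: condition (iv) does not involve $n$, and for $n=1$ assumption (A3) is automatic and (ii) is the same as (iii).

**(iv) implies (ii).** By Lemma 3.5 we may work on the event $\sup_k|X_k|\le R$, for a fixed $R$. Evaluating the distortion of $y$ with the cells of $x$ gives the familiar bound (see [3])
$$D(y)\le D(x)+\sum_ip_i\Big(\langle x^i-m_i,y^i-x^i\rangle+\tfrac12|y^i-x^i|^2\Big).$$
With $x=X_{k-1}$, define
$$F_{k,i}(z)=\langle x^i-m_i,z-x^i\rangle+\tfrac12|z-x^i|\min(\gamma_k|z-x^i|,2R),$$
$$Y_k=\mathbf 1_{\{|x|\le R\}}\sum_ip_i\chi_k^iF_{k,i}(\bar\xi_k^i).$$
On our event $|\Delta_k^i|\le2R$, so $D(X_k)-D(X_{k-1})\le\gamma_kY_k$. By (3) and (4), when $|x|\le R$,
$$\mathbb E_{k-1}Y_k\le-\tfrac12|\nabla D(x)|^2+C\tau_k.$$
Here we use $\sigma_i\le\operatorname{diam}K$ if $K$ is bounded, and $\sum p_i\sigma_i^2\le\mathbb E|\xi|^2$ if $(N_k)$ is bounded.

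Lemma 3.4 applies to each summand of $Y_k$; in case (a) this uses $p_i|m_i|\le\mathbb E|\xi|$. Hence, uniformly for $0\le t_l-t_k\le2$,

$$D(X_l)-D(X_k)\le-\tfrac12\sum_{j=k+1}^l\gamma_j|\nabla D(X_{j-1})|^2+o(1),\tag{14}$$

$$|X_l-X_k|\le C(t_l-t_k)+o(1).\tag{15}$$

Bound (15) is immediate for bounded $K$. Otherwise it follows from Lemma 3.4 applied to $\sum_a(1+|\xi_k^a|)$.

Suppose that $D(X_k)$ does not converge. By (A3), some interval $[a,b]$ with $a<b$ lies strictly between its lower and upper limits and avoids the compact set $D(\mathcal S)$. By Lemma 3.1, $|\nabla D|\ge c$ on $\{x\in\mathcal O_K:|x|\le R,\ a\le D(x)\le b\}$.

By (14), a late upcrossing enters $[a,b]$ at level $a+o(1)$. Cut the rest of it into pieces of duration between $1$ and $2$, followed by one shorter piece. By (14) again, each full piece lowers $D$, and the last raises it by at most $o(1)$. So the upcrossing cannot be completed. Hence $D(X_k)$ converges.

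Suppose next that $\operatorname{dist}(X_k,\mathcal S)\ge2\eta>0$ infinitely often. By (15), after each such late $k$ there is a run of steps, of duration at least $c\eta$, all starting at distance at least $\eta$ from $\mathcal S$. By Lemma 3.1 and (14), each run lowers $D$ by a fixed amount. This contradicts the convergence of $D(X_k)$. Thus $\operatorname{dist}(X_k,\mathcal S)\to0$, and the sequence stays in a compact subset of $\mathcal O$.

Finally, $X_k-X_{k-1}\to0$. For bounded $(N_k)$ this follows from (15). For bounded $K$, apply Lemma 3.4 to the coordinates of $z-x^i$ to get
$$p_i\Delta_k^i=-\gamma_kq_i\nabla_iD(X_{k-1})+o(1)\to0,$$
and note that $p_i$ is bounded below near $\mathcal S$. A bounded sequence whose steps tend to zero has a connected limit set. This proves (ii).

**(i) implies (iv).** Suppose that the event $E=\{\operatorname{dist}(X_k,\mathcal S)\to0\}$ has positive probability. We use Lévy's conditional Borel–Cantelli lemma: adapted events a.s. occur infinitely often wherever their conditional probabilities have an infinite sum.

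*Step 1: single steps.* By Lemma 3.3, on $E$ only finitely many steps move a single point by more than a given amount and leave the others fixed.

Suppose that $\tau_k\not\to0$. Then $\gamma_k\ge c$ and $N_k\le1/c$ for infinitely many $k$. Fix a unit vector $v$. On $\mathcal S$ the point $x^1$ is the centroid of its cell. By compactness, there is $\eta>0$ such that $C_1(x)\cap\{\langle\xi-x^1,v\rangle>\eta\}$ has mass at least $\eta$ for all $x$ near $\mathcal S$. At the steps in question, the whole batch falls in this set with probability bounded below. Only the first point then moves, and it moves by at least $c\eta$. This contradicts $\mathbb P(E)>0$, so $\tau_k\to0$.

If $K$ is unbounded, then $\gamma_k\to0$, and we also have

$$\sum_k\mathbb P(\gamma_k|\xi|>h)<\infty\qquad\text{for every }h>0.\tag{16}$$

To see this, consider the event that $\gamma_k|\xi_k^1|>h$ and that the other samples fall in the same cell as $\xi_k^1$, within distance $1$ of its point. Near $\mathcal S$ its conditional probability is at least $c\,\mathbb P(\gamma_k|\xi|>h)$. On this event a single point moves, by at least $h/\sup_lN_l-o(1)$. So the series must converge.

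*Step 2: a region that feeds one point.* Suppose that $(\mathbf C)$ fails, so that $\sum_m\mathbb P(|R_m|>\varepsilon_0)=\infty$ for some $\varepsilon_0>0$. Fix $x_*\in\mathcal S$. We choose an index $j$, a unit vector $v$, and a set $\Omega$ with $0<P(\Omega)<1$ that lies in $C_j(x)$ for all $x$ near $x_*$.

If $K$ is bounded, take $j=1$, any $v$, and a small ball around $x_*^1$. Otherwise, take $v$ in the open cone of (A2) such that the numbers $\langle x_*^i,v\rangle$ are distinct, and let $j$ give the largest. Let $\Omega$ be the part of a narrow cone around $v$ that lies outside a large ball.

Let $\zeta$ have law $P(\cdot\mid\Omega)$. Put $Z=\langle\zeta-\mathbb E\zeta,v\rangle$, and let $Z'$ be an independent copy. Then $Z\ge-C$, and for some integer $L$,

$$\mathbb P(1+|\xi|>t)\le L\,\mathbb P(L|Z-Z'|>t)\qquad\text{for all }t>0.\tag{17}$$

For $t$ in a bounded range this holds because $Z$ is not constant, which settles the case of bounded $K$. In the unbounded case, integrating (2) in polar coordinates gives $P(|\xi|>\Lambda t)\le CP(\xi\in\Omega,|\xi|>t)$ for large $t$. Since $\langle\xi,v\rangle\ge|\xi|/2$ on $\Omega$, (17) follows.

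Generate each sample $\xi_k^a$ from three independent variables: a copy $\zeta_k^a$ of $\zeta$, a variable with law $P(\cdot\mid\Omega^c)$, and a Bernoulli variable $\beta_k^a$ with mean $P(\Omega)$. The sample is the first variable if $\beta_k^a=1$, and the second otherwise. Let $Z_k^a$ correspond to $\zeta_k^a$, and put
$$w_k(x)=P(\Omega)\,\frac{1-(1-p_j(x))^{N_k}}{p_j(x)},\qquad G_m=\sum_{k\in B_m}\tau_kw_k(x_*)\sum_aZ_k^a.$$
Near $x_*$ the functions $w_k$ are equicontinuous, and they are bounded above and below by positive constants. By (17) and (P3), there is $\varepsilon>0$ such that

$$\mathbb P(|G_m|>\varepsilon)\ge c\,\mathbb P(|R_m|>\varepsilon_0)\qquad\text{for all }m.\tag{18}$$

Since $Z\ge-C$, on the event $|G_m|>\varepsilon$ we have

$$\sum_{k\in B_m}\tau_k\sum_a|Z_k^a|\le C(1+|G_m|)\le C_\varepsilon|G_m|.\tag{19}$$

*Step 3: conditioning on the $\zeta_k^a$.* Freeze these variables throughout block $m$, and let $x=X_{k-1}$ be near $x_*$. For $i\ne j$, the increment $\Delta_k^i$ does not depend on them. It keeps the mean given in (3) and has variance at most $C\gamma_k\tau_k$.

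For the index $j$, write
$$\langle\Delta_k^j,v\rangle=V+\gamma_k\frac{T}{N_k^j},\qquad T=\sum_a\beta_k^aZ_k^a.$$
Here $V$ is obtained from $\langle\Delta_k^j,v\rangle$ by averaging out the $\zeta_k^a$. So $V$ has mean $\gamma_kq_j\langle m_j-x^j,v\rangle$ and variance at most $C\gamma_k\tau_k$.

We have $\mathbb E(\beta_k^a/N_k^j)=w_k(x)/N_k$, so the second term has mean $\tau_kw_k(x)\sum_aZ_k^a$. Moreover,
$$\frac T{N_k^j}=\frac T{N_kp_j}+\frac T{N_k^j}\Big(1-\frac{N_k^j}{N_kp_j}\Big),\qquad\Big|\frac T{N_k^j}\Big|\le\max_a|Z_k^a|.$$
Hence the second term has variance at most $C\gamma_k\tau_k\max_a|Z_k^a|^2$.

Choose $\eta<\varepsilon/4$ so small that these estimates hold for $|x-x_*|\le2\eta$, and that $|w_k(x)-w_k(x_*)|\le1/(4C_\varepsilon)$ there. Let $\eta'$ be given by Lemma 3.3. Choose $\eta''\le\eta'$ so that $|m_i(x)-x^i|\le\min(\eta'/4,\varepsilon/8)$ for all $i$ whenever $x\in\mathcal O_K$ is within $\eta''$ of $\mathcal S$.

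Start block $m$ from a state $y$ with $|y-x_*|\le\eta$. Stop at the first time $\sigma$ at which $|X_\sigma-y|>\eta$, or at the end of the block if there is no such time. Suppose that the frozen variables belong to the event
$$H_m=\Big\{|G_m|>\varepsilon,\ \max_{k\in B_m,\,a}\tau_k|Z_k^a|\le h\Big\}.$$

The stopped martingale parts of the points $i\ne j$ have variance $o(1)$ as $m\to\infty$. The same is true of $\langle X^j,v\rangle$ when $K$ is bounded. When $(N_k)$ is bounded, (19) bounds the variance of the martingale part of $\langle X^j,v\rangle$ by $o(1)+CC_\varepsilon h|G_m|$.

Fix $h$ small enough. For large $m$, Kolmogorov's inequality shows that, with conditional probability at least $1/2$, the former martingales stay below $\eta'/2$ in norm and the latter stays below $|G_m|/4$ in absolute value.

On this event the path cannot remain within $\eta''$ of $\mathcal S$ from the start of the block to its end. Suppose that it did. If $\sigma$ exists, every point other than the $j$-th has moved by at most $\eta'$ at that time. Lemma 3.3 then gives $|X_\sigma-y|\le\eta$, a contradiction. If $\sigma$ does not exist, then by (19) the displacement of $\langle X^j,v\rangle$ over the block has absolute value at least
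$$|G_m|-\tfrac14|G_m|-\tfrac14|G_m|-\tfrac\varepsilon4>\eta,$$
which is again a contradiction.

*Step 4: conclusion.* From any start within $\eta$ of $x_*$, the path is therefore farther than $\eta''$ from $\mathcal S$ at some time of a late block $m$, its start included, with probability at least $\mathbb P(H_m)/2$. By (18) and Step 1,
$$\mathbb P(H_m)\ge c\,\mathbb P(|R_m|>\varepsilon_0)-s_m,\qquad\text{where }\sum_ms_m<\infty.$$

Cover $\mathcal S$ by finitely many of these open neighbourhoods. Take the smallest of the constants $c$ and $\eta''$, and add the sequences $s_m$. On $E$ every late block starts in one of the neighbourhoods, so the conditional probabilities have an infinite sum. Thus, a.s. on $E$, $\operatorname{dist}(X_k,\mathcal S)>\eta''$ infinitely often. This contradicts $\mathbb P(E)>0$, and $(\mathbf C)$ must hold. □

## 4. About the asymptotics of the gains and batch sizes

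### 4.1. Proof of Corollary 2.3

It remains to evaluate $(\mathbf C)$, which concerns independent variables only. The splitting in part 1 is familiar for Rademacher sums [10]. The moment in part 3 is the one in the strong law for delayed sums [11].

*Part 1.* Give a plus sign to the $\nu_m(\varepsilon)$ heaviest samples, and use the symmetry of the rest. For any $P$ this yields

$$\mathbb P(R_m\ge\varepsilon)\ge2^{-\nu_m(\varepsilon)-1},\tag{20}$$

which proves necessity.

Conversely, let $1+|\xi|\le C$ on $K$ and write $\nu=\nu_m(\varepsilon)$. Summability gives $\nu\ge2$ for large $m$. If $\nu=\infty$, then $|R_m|\le C\varepsilon$. Otherwise the $\nu-1$ heaviest samples have total weight less than $\varepsilon$, and the squares of the other weights add up to at most $2\varepsilon/(\nu-1)$. Hoeffding's inequality gives
$$\mathbb P\big(|R_m|>C(\varepsilon+2\sqrt\varepsilon)\big)\le2e^{1-\nu},$$
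which is summable in $m$.

*Part 2.* Suppose that $\tau_k\log t_k\to0$, and let $\theta_m=\max_{k\in B_m}\tau_k$. For small $s>0$, Chernoff's bound with parameter $s/\theta_m$ gives
$$\mathbb P(|R_m|>\varepsilon)\le2\exp\big(-(s\varepsilon-Cs^2)/\theta_m\big).$$
Choose $s<\varepsilon/C$. The bound is then summable, because $\theta_m\log m\to0$.

Conversely, assume $(\mathbf C)$ and let $\varepsilon\le1/2$. Of any two consecutive blocks, one has duration at least $1/2$. If that block precedes step $k$, then $\nu_m(\varepsilon)\le1+\varepsilon/\tau_k$ by monotonicity. By (20), $t_k2^{-\varepsilon/\tau_k}$ is therefore bounded. Since $\tau_k\to0$, we obtain $\limsup\tau_k\log t_k\le\varepsilon\log2$. Now let $\varepsilon\to0$.

*Part 3.* By the Borel–Cantelli lemmas, (9) is equivalent here to $\mathbb E|\xi|^{1/c}<\infty$. This proves necessity.

Conversely, under (9), $R_m$ eventually equals the sum $\widetilde R_m$ truncated at level $\varepsilon$, as in Lemma 3.4. Since $k\ge m$ for $k\in B_m$, the variance of $\widetilde R_m$ is at most $Cm^{-c}$. Fix an integer $j>1/c$. Kolmogorov's inequality and (P2) give
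$$\mathbb P(|\widetilde R_m|>2j\varepsilon)\le(C\varepsilon^{-2}m^{-c})^j,$$
which is summable. As $\varepsilon$ is arbitrary, $R_m\to0$ a.s. □

### 4.2. Two restrictions that cannot be removed

**Example 4.1. *Unbounded support with unbounded batches.*** Let $P=\mathcal N(0,1)$ and $n=2$, with
$$\gamma_k=(\log(k+2))^{-2/5},\qquad N_k=\lceil(\log(k+2))^{4/5}\rceil.$$
The running mean is Gaussian, with mean tending to $0$ and variance $O((\log k)^{-6/5})$. It therefore tends to $0$ a.s.

Now suppose that $X_{k-1}$ is near $\mathcal S$, and fix a large $L$. Consider the event that the first sample exceeds $L/\gamma_k$ and all the others fall in the left cell. Its conditional probability is at least $\exp(-C(\log k)^{4/5})$, which is not summable. On this event the right point jumps by at least $L-o(1)$. Since $\mathcal S$ is bounded, a.s. $\operatorname{dist}(X_k,\mathcal S)\not\to0$.

Thus (iii) does not imply (i) when both $K$ and $(N_k)$ are unbounded. A sample that is alone in its cell acts with weight $\gamma_k$ instead of a weight of order $\tau_k$.

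**Example 4.2. *The limit set need not be a point.*** Let $P$ be uniform on the unit disc, with $n=2$, $\gamma_k=1$ and $N_k=k$. Statement (ii) holds by Corollary 2.3, and a.s. both cells eventually receive samples at every step.

Let $\alpha_k\in(-\pi/2,\pi/2)$ be the angle through which $X^1-X^2$ turns at step $k$ if both cells receive samples, and let $\alpha_k=0$ otherwise. Reflection in the diameter parallel to $X_{k-1}^1-X_{k-1}^2$ preserves $P$ and both cells. Hence $\mathbb E_{k-1}\alpha_k=0$.

Near $\mathcal S$, and given two positive counts, the component of $\bar\xi_k^1-\bar\xi_k^2$ perpendicular to this diameter has second moment at least $c/k$. The whole vector has length at most $2$, so $\mathbb E_{k-1}\alpha_k^2\ge c/k$ eventually.

The martingale $\sum\alpha_k$ has bounded increments and infinite total conditional variance, so it a.s. fails to converge. It would converge if $X_k$ had a limit in $\mathcal O$. Hence $(X_k)$ a.s. has no limit.

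## 5. Some considerations in conclusion

Under (A1)–(A3), with bounded support or bounded batches, the convergence of the ACLVQ depends neither on the number of points nor on their initial positions. A schedule works for quantization exactly when it works for estimating the mean. For example, take a Student law with $\nu>2$ degrees of freedom, a fixed batch size and gains of order $k^{-c}$, $0<c\le1$. The algorithm then converges if and only if $c>1/\nu$.

The theorem does not say that the limiting quantizers are optimal. We do not know whether (A3) can be dropped. We have not treated data-dependent schedules, nor found the criterion when the support and the batches are both unbounded.

## Appendix A. Critical values of the distortion

We prove Proposition 2.1. In case 2, $D$ is definable in an o-minimal structure [5, Section 4], and a definable $C^1$ function has finitely many critical values.

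In case 1, the set $C_i(x)\cap\operatorname{int}K$ is defined by finitely many inequalities that are affine in $\xi$, with coefficients polynomial in $x$. Eliminate $\xi_d,\dots,\xi_1$ in turn, splitting according to the signs of the coefficients and the order of the resulting bounds.

This partitions $\mathcal O$ into finitely many semialgebraic sets $M$. For $x\in M$, each polyhedron is, up to a null set, a disjoint union of a fixed finite list of regions
$$\{\xi:\ a_l<\xi_l<b_l,\ l=1,\dots,d\}.$$
Each bound is either infinite or affine in $\xi_1,\dots,\xi_{l-1}$ with coefficients semialgebraic in $x$. Also $a_l<b_l$ whenever the preceding constraints hold. After refining the partition, each $M$ is a $C^{nd}$ manifold on which these coefficients are $C^{nd}$.

If both bounds are finite, substitute $\xi_l=a_l+u_l(b_l-a_l)$. Otherwise substitute $a_l+u_l$, $b_l-u_l$ or $u_l$, as appropriate. The region becomes a fixed product of intervals. Let $f$ be the number of unbounded ones.

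Locally uniformly in $x\in M$, we have $1+|\xi|\asymp1+|u|$, and the $x$-derivatives of $\xi$ are $O(1+|u|)$. The Jacobian and its $x$-derivatives are $O((1+|u|)^{d-f})$. Consider $|\xi-x^i|^2\rho(\xi)$ times the Jacobian. Its $x$-derivatives up to order $nd$ are therefore $O((1+|u|)^{-f-\delta})$, which is integrable.

So the restriction of $D$ to $M$ is $C^{nd}$, and every point of $\mathcal S\cap M$ is critical for it. Sard's theorem says that the critical values of a real $C^r$ function on a manifold of dimension at most $r$ form a null set. Hence $D(\mathcal S)$ has measure zero. □
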